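# Priced Coresets for Polytope Distance in Smooth Norms, with an Application to Sample Compression

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gärtner and Jaggi determined how many points are needed to certify the Euclidean distance of a polytope from the origin, and showed that the greedy bound is optimal up to a constant factor. We show that in other norms it can be far from optimal. In every uniformly smooth norm, a primal-dual $\epsilon$-approximation needs only $(J+1)\,C(\epsilon\rho/4J)$ points. Here $\rho$ is the distance, $C$ is the approximate Carathéodory number of the point set, and $J$ is the *logarithm* of the greedy bound. A factor of order $J$ is unavoidable. For infinite-dimensional spaces with smoothness of power type and fixed $\epsilon\le1/2$, we determine the exact growth exponent of the sparsity. It depends only on the Rademacher type.

The same construction shows that every concept class of VC dimension $d$ and finite Littlestone dimension $L$ has a sample compression scheme that keeps $O(d\log^3 2L)$ examples, with $O(\log\log 4L)$ extra bits for each. The size is $d^{1+o(1)}$ whenever $\log L=d^{o(1)}$.

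**Keywords:** Coresets, Polytope Distance, Sparsity, Rademacher Type, Sample Compression, VC Dimension

## 1. INTRODUCTION

**Coresets.** A few vertices can represent the point of a polytope nearest to the origin in two senses. In the weak sense, some convex combination $x$ of them is almost shortest. In the strong sense, the hyperplane tangent to the norm ball at $x$ must also almost support the *whole* polytope. Learning needs the strong sense, since this hyperplane is the classifier and it has to be correct on the discarded points.

Gärtner and Jaggi [11], building on Clarkson [5], studied the strong sense in Euclidean space. They proved that the worst-case sparsity is $\Theta(E/\epsilon)$, where the excentricity $E$ is the squared ratio of diameter to distance. Gilbert's greedy algorithm [12] attains this order. Random sampling gives the same order for the weak sense, so in their worst case the two senses cost the same.

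In other geometries the two methods give different bounds. Sampling is governed by statistical parameters, such as Rademacher type and VC dimension. Greedy algorithms are governed by online parameters, such as smoothness and Littlestone dimension, which can be arbitrarily larger. We ask which kind governs the strong sense.

**Our Contributions and Related Work.** We show that the online parameter enters only through its logarithm. We select points in rounds and give each a *price*, which rises slightly from one round to the next. Each round uses one weak approximation and halves the remaining gap (Lemma 3). This gives the following results.

- In every uniformly smooth norm, a strong approximation can be assembled from $O(\log\kappa)$ weak ones, where $\kappa$ is the greedy bound (Theorem 5).
- A factor $\log\kappa$ is necessary, even for norms within a factor 3 of the Euclidean one (Theorem 2).
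- With smoothness of power type, the sampling bound given by the Rademacher type holds without logarithmic loss. For fixed $\epsilon\le1/2$, this determines the exact exponent in every infinite-dimensional space of this kind (Corollary 7).

The weak sense is well understood through Maurey's lemma [24], the work of Donahue et al. [6] on greedy and non-greedy approximation, and recent lower bounds of Ivanov and Kadets [14]. Ashlagi et al. [1] study the statistical side of margins in Banach spaces. Our concern is the additional requirement that the sparse point determine a good hyperplane. Our subsets carry prices, so we make no claim about the unpriced coresets of [11].

Trading a small relaxation for a small multiplier is an old idea, familiar from the Brøndsted–Rockafellar theorem [3]. To our knowledge, alternating it with sampling as in Lemma 3 is new.

**Applications to Machine Learning.** The sample compression conjecture [17, 7] asks for an analogue of support vectors in every concept class $H$. If $H$ has VC dimension $d$, then $O(d)$ examples and bits should determine all labels of any realizable sample. Table 1 lists general bounds.

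| Source | Size of the scheme | Further parameter |
|---|---|---|
| Floyd and Warmuth [7], with [16] | $L$ | Littlestone dimension $L$ |
| Freund [8] | $\tilde O(d\log m)$ | sample size $m$ |
| Moran et al. [20] | $2^{O(d)}\,\tilde O(\log\log N)$ | class size $N$ |
| Moran and Yehudayoff [21] | $\tilde O(d\,d^*)$ | dual VC dimension $d^*<2^{d+1}$ |
| Cai et al. [4] | nearly $d^2$ | none |
| Theorem 10 | $O(d\log^3 2L\cdot\log\log 4L)$ | Littlestone dimension $L$ |

*Table 1: Sample compression for VC dimension $d$. For finite classes, $L\le\log_2N$.*

Our bound is subquadratic as long as $\log L\le d^{1/3-c}$ for a fixed $c>0$. For every class of Boolean functions of $\mathrm{poly}(d)$ bits it is $d\cdot\mathrm{polylog}\,d$. It says nothing when $L$ is infinite, so it does not settle the conjecture.

## 2. CONCEPTS AND DEFINITIONS

### 2.1 Polytope Distance in a Normed Space

Let $P$ be a finite subset of a real normed space $Y$, with diameter $D$. In the distance problem we assume that $\rho:=\min_{x\in conv(P)}\|x\|$ is positive and that the norm is *uniformly smooth*. This means that the convex function

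$$\sigma(\tau):=\sup\Big\{\tfrac12\big(\|x+y\|+\|x-y\|\big)-1\;:\;\|x\|=1,\ \|y\|\le\tau\Big\}$$

is $o(\tau)$ as $\tau\to0$. The norm then has a derivative $x^*$ at every $x\ne0$. It is the unique functional of norm one with $x^*(x)=\|x\|$.

For $\|x\|\ge1$, convexity of $\sigma$ gives $\|x+y\|+\|x-y\|\le2\|x\|+2\sigma(\|y\|)$. Since $\|x-y\|\ge\|x\|-x^*(y)$, we obtain

$$\|x+y\|\le\|x\|+x^*(y)+2\sigma(\|y\|).\tag{1}$$

**Definition 1.** Let $0<\epsilon<1$. A point $x\in conv(P)$ is an *$\epsilon$-approximation* if $x^*(p)\ge(1-\epsilon)\|x\|$ for all $p\in P$. Its *sparsity* is the least number of points of $P$ whose convex hull contains it.

In Euclidean space this is the notion of [11]. Applying $x^*$ to a nearest point gives $(1-\epsilon)\|x\|\le\rho$.

**Definition 2.** The *greedy bound* $\kappa$ is the least real $k\ge2$ with $k\,\sigma\big(D/(\rho k)\big)\le\epsilon/8$.

To explain the name, suppose that $x$ is not an $\epsilon$-approximation. By (1), moving a fraction $1/\kappa$ of the way to a violating point shortens $x$ by at least $3\epsilon\rho/(4\kappa)$. So Gilbert's algorithm, started at a point of norm at most $(1+\epsilon)\rho$, stops after $O(\kappa)$ steps. In Euclidean space $\sigma(\tau)\le\tau^2/2$, and thus $\kappa\le\max\{2,4E/\epsilon\}$.

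**Definition 3.** The *Carathéodory number* $C(\delta)$ is the least $m$ such that, for every $Q\subseteq P$, each point of $conv(Q)$ is within distance $\delta$ of the convex hull of at most $m$ points of $Q$.

The space has *type* $q\in(1,2]$ with constant $T_q$ if $\mathbb E\|\sum\pm y_i\|^q\le T_q^q\sum\|y_i\|^q$ for independent random signs. Write $q'=q/(q-1)$. In such a space Maurey's lemma [24] gives

$$C(\delta)\le\big\lceil(2T_qD/\delta)^{q'}\big\rceil.\tag{2}$$

### 2.2 Priced Sets

Here the norm need not be smooth. Fix a 1-Lipschitz function $f:Y\to\mathbb R$.

**Definition 4.** A *priced set* is a finite set $S$ of pairs $(p,t)$ with $p\in P$ and $t\ge0$. For $T\subseteq P$ we write $T_\theta:=T\times\{\theta\}$. Nonnegative weights $\alpha$ on $S$ have the *cost*

$$f\Big(\sum_{(p,t)\in S}\alpha_{p,t}\,p\Big)+\sum_{(p,t)\in S}\alpha_{p,t}\,t.$$

We use two settings.

- In the *convex setting*, $S$ is nonempty and the weights sum to one.
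- In the *conic setting*, the sum is unrestricted, all prices are positive, and $f\ge0$ on the cone generated by $P$.

In both settings the minimum cost is attained, and we denote it by $\mathrm{val}(S)$. The *gap of $S$ at price $\theta$* is

$$\mathrm{gap}(S,\theta):=\mathrm{val}(S)-\mathrm{val}(S\cup P_\theta)\ \ge0.$$

The gap is what we would save if all of $P$ became available at price $\theta$. For polytope distance we use the convex setting with $f=\|\cdot\|$, scaled so that $\rho=1$. We call this the *distance setting*.

## 3. LOWER BOUNDS ON THE SPARSITY

We first show that both the type and the greedy bound must appear in a general upper bound.

### 3.1 The Role of the Type

The simplex example of [11] carries over to general spaces.

**Theorem 1.** *Let $Y$ be an infinite-dimensional uniformly smooth Banach space, and let $q>1$ be the supremum of its types. For every $n$ there is a set $P\subset Y$ with $D/\rho\le32\,n^{1/q'}$ for which every $\epsilon$-approximation with $\epsilon\le1/2$ has sparsity greater than $n/2$.*

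*Proof.* By the Maurey–Pisier theorem [19], there are $v_1,\dots,v_n\in Y$ with
$$\|a\|_q\le\Big\|\sum a_iv_i\Big\|\le2\|a\|_q\qquad\text{for all }a\in\mathbb R^n.$$
On an $(n+1)$-dimensional subspace containing them, choose a functional $w$ of norm one that vanishes on all $v_i$, and a unit vector $x_0$ with $w(x_0)=1$. Let $\bar v$ be the mean of the $v_i$, let $R=8n^{1/q'}$, and put $p_i=x_0+R(v_i-\bar v)$.

The barycenter of the $p_i$ is $x_0$, and $w(p_i)=1$ for all $i$. Hence $\rho=1$. Also $D\le4R$. If $x=\sum\alpha_ip_i$ is a convex combination with at most $n/2$ nonzero weights, then
$$\|x-x_0\|\ge R\,\Big\|\alpha-\tfrac1n\mathbf 1\Big\|_q\ge R\,\frac{(n/2)^{1/q}}n\ge4 .$$
So $\|x\|\ge3>\rho/(1-\epsilon)$. □

### 3.2 The Role of the Greedy Bound

**Theorem 2.** *For every integer $s\ge1$ there are a uniformly smooth norm on $\mathbb R^{4s+1}$, within a factor 3 of the Euclidean norm, and a finite set $P$ with $\rho\ge1$ and $D\le72$, such that*

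*i) $C(\delta)\le\lceil(72/\delta)^2\rceil$ for all $\delta>0$;*

*ii) $\log_2\kappa\le6s+31+\log_2(1/\epsilon)$;*

*iii) for no $\epsilon<1$ is there an $\epsilon$-approximation of sparsity at most $s$.*

*Proof.* Put $n=4s$, $\gamma=2^{-6s-12}$ and $\nu=\gamma/2$. For $x=(a,z)\in\mathbb R\times\mathbb R^n$ with Euclidean length $|x|$, define

$$N_i(x)=\sqrt{z_i^2+\nu^2|x|^2/n},\qquad\|x\|=|x|+\frac1{\sqrt n}\sum_{i=1}^nN_i(x).$$

Since $\sum_iN_i(x)^2\le2|x|^2$, we have $|x|\le\|x\|\le3|x|$. Let $P$ consist of the points

$$p_b=\Big(1,\ \tfrac{12}{\sqrt n}\,b_1\xi_{b,1},\ \dots,\ \tfrac{12}{\sqrt n}\,b_n\xi_{b,n}\Big),\qquad b\in\{-1,1\}^n,$$

where the $\xi_{b,i}$ are independent and uniform in $[1/2,1]$. The Euclidean diameter is at most 24, so $D\le72$. The first coordinate shows that $\rho\ge1$.

i) The mean of $m$ independent samples from a distribution on $P$ has root mean square Euclidean error at most $24/\sqrt m$.

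ii) Every norm $N$ that comes from an inner product satisfies
$$\tfrac12\big(N(x+y)+N(x-y)\big)\le N(x)+\frac{N(y)^2}{2N(x)}.$$
If $\|x\|=1$, then $|x|\ge1/3$ and $N_i(x)\ge\nu/(3\sqrt n)$. Summing over the terms of the norm gives $\sigma(\tau)\le\frac32\tau^2+3\tau^2/\nu\le5\tau^2/\nu$. Hence $\kappa\le40\cdot72^2/(\nu\epsilon)\le2^{6s+31}/\epsilon$.

iii) We claim that, with positive probability, all convex weights $\alpha$ with at most $s$ nonzero entries satisfy

$$\Big|\sum_b\alpha_bb_i\xi_{b,i}\Big|>\gamma\quad\text{for at least }n/2\text{ indices }i.\tag{3}$$

For each of the at most $2^{ns}$ supports of size $s$, take a $\gamma$-net of its weight simplex in the $\ell_1$ norm, with at most $(3/\gamma)^s$ elements. If (3) fails, then for some net element there are $n/2$ indices at which the absolute value of the sum is at most $2\gamma$. A net element has a weight of at least $1/s$. So this event has probability at most $8\gamma s$ at each index, independently. The total failure probability is at most

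$$2^{ns}\,(3/\gamma)^s\,2^n\,(8\gamma s)^{2s}=\big(3072\cdot2^{4s}s^2\gamma\big)^s<1.$$

Fix an outcome for which (3) holds, and let $x=(1,z)\in conv(P)$ have sparsity at most $s$. Then $|x|\le13$. At the indices in (3) we therefore have $|z_i|\ge\nu|x|/\sqrt n$, and so $|z_i|/N_i(x)\ge1/\sqrt2$.

Every term of $\partial\|x\|/\partial z_i$ has the sign of $z_i$, and one of the terms is $z_i/(\sqrt nN_i(x))$. So this derivative has absolute value at least $1/\sqrt{2n}$ at $n/2$ or more indices. Also $x^*((1,0))\le\|(1,0)\|\le2$. Choosing $b$ with $b_iz_i\le0$ for all $i$, we get

$$x^*(p_b)\le2-\frac{12}{\sqrt n}\cdot\frac12\cdot\frac n2\cdot\frac1{\sqrt{2n}}=2-\frac3{\sqrt2}<0.\qquad\square$$

For fixed $\epsilon$, the Carathéodory numbers of these sets are bounded uniformly in $s$, while the sparsity is unbounded and is $\Omega(\log\kappa)$.

## 4. UPPER BOUNDS: CONSTRUCTING PRICED CORESETS

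### 4.1 Raising the Price

**Algorithm 1 (one round).** *The input is a priced set $S$, a price $\theta$, and numbers $\Delta,\delta>0$.*

1. *Put $\theta'=\theta+\Delta$, and find weights of minimum cost on $S\cup P_{\theta'}$.*
2. *Let $Q$ be the set of points that receive positive weight at price $\theta'$, and let $y$ be their weighted mean.*
3. *Choose $T\subseteq Q$ with $|T|\le C(\delta)$ such that some $y'\in conv(T)$ has $\|y'-y\|\le\delta$. If $Q$ is empty, let $T$ be empty.*
4. *Return $S'=S\cup T_{\theta'}$ and $\theta'$.*

The points of $S$ keep their old prices. Raising the price of the others forces their total weight to be small, so a crude approximation of their mean does little harm.

**Lemma 3.** *In both the convex and the conic setting,*
$$\mathrm{gap}(S',\theta')\le\frac\delta\Delta\,\mathrm{gap}(S,\theta).$$
*In the distance setting, also $\mathrm{gap}(S',\theta')\le2\sigma\big(\frac\delta\Delta\,\mathrm{gap}(S,\theta)\big)$.*

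*Proof.* Let $s$ be the total weight that step 1 puts on $P_{\theta'}$. Moving this weight to the corresponding pairs of $P_\theta$ leaves the argument of $f$ unchanged and saves $s\Delta$. Hence
$$\mathrm{val}(S\cup P_\theta)\le\mathrm{val}(S\cup P_{\theta'})-s\Delta\le\mathrm{val}(S)-s\Delta,$$
which gives

$$s\le\mathrm{gap}(S,\theta)/\Delta.\tag{4}$$

If $s=0$, the new gap is zero. Otherwise, redistribute the weight $s$ over $T_{\theta'}$ according to the coefficients of $y'$. The total weight and the total price stay the same, and the argument of $f$ moves by $s(y'-y)$. Thus

$$\mathrm{val}(S')\le\mathrm{val}(S\cup P_{\theta'})+s\delta.\tag{5}$$

Since $S'\cup P_{\theta'}=S\cup P_{\theta'}$, the first claim follows from (4) and (5).

In the distance setting, let $x$ be the point given by the weights of step 1. Weight can be shifted in both directions between any two pairs of $Q_{\theta'}$, at no change in price. By optimality, $x^*$ is constant on $Q$, and so $x^*(y'-y)=0$. By (1), the term $s\delta$ in (5) can be replaced by $2\sigma(s\delta)$. □

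In the distance setting we start as follows. Write a nearest point as a convex combination with support $Q$. Approximate it within $\delta$ by at most $C(\delta)$ points of $Q$, and give these points price 0. By the same two estimates, the resulting set $S_0$ satisfies

$$\mathrm{gap}(S_0,0)\le\min\{\delta,\ 2\sigma(\delta)\}.\tag{6}$$

We can stop once the gap is smaller than the gain of a single Gilbert step.

**Lemma 4.** *In the distance setting, suppose that $\theta\le\epsilon/2$ and $\mathrm{gap}(S,\theta)\le\epsilon/(4\kappa)$. Then the point $x$ given by any weights of minimum cost on $S$ is an $\epsilon$-approximation.*

*Proof.* Let $p\in P$. Multiply the weights by $1-1/\kappa$, and add weight $1/\kappa$ on $(p,\theta)$. By (1), and because prices are nonnegative, the cost changes by at most
$$\frac{x^*(p)-\|x\|+\theta}\kappa+2\sigma(D/\kappa).$$
By the definition of the gap, the change is at least $-\mathrm{gap}(S,\theta)$. Therefore
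$$\|x\|-x^*(p)\le\theta+2\kappa\,\sigma(D/\kappa)+\kappa\,\mathrm{gap}(S,\theta)\le\epsilon\le\epsilon\|x\|.\qquad\square$$

**Theorem 5.** *In every uniformly smooth norm, every finite set $P$ with $\rho>0$ has an $\epsilon$-approximation of sparsity at most*
$$(J+1)\;C\Big(\frac{\epsilon\rho}{4J}\Big),\qquad J=\lceil\log_2\kappa\rceil.$$

*Proof.* Scale to $\rho=1$, and put $\delta=\epsilon/(4J)$ and $\Delta=2\delta$. By (6), the initial gap is at most $\epsilon/4$. After $J$ rounds the price is $\epsilon/2$, and by Lemma 3 the gap is at most $2^{-J}\epsilon/4\le\epsilon/(4\kappa)$. Now apply Lemma 4. □

On the sets of Theorem 2 with fixed $\epsilon$, this bound is $O(\log^3\kappa)$. We do not know the best exponent between 1 and 3.

### 4.2 Smaller Coresets under Smoothness of Power Type

The second part of Lemma 3 lets later rounds use coarser approximations.

**Theorem 6.** *Suppose that $\sigma(\tau)\le K\tau^r$ for some $1<r\le2$. There is a constant $c_r>0$, depending only on $r$, such that with*
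$$\delta_0=c_r\,\rho\,(\epsilon/K)^{1/r},\qquad J=\max\{1,\lceil\log_2(D/\delta_0)\rceil\},$$
*every finite set $P$ with $\rho>0$ has an $\epsilon$-approximation of sparsity at most $C(\delta_0)+\sum_{j=0}^{J-1}C(2^j\delta_0)$.*

*Proof.* Scale to $\rho=1$. Put $a=2r/(r-1)\ge4$, so that $r(a-2)=a$. Choose $c_r$ so that $2K(4\delta_0)^r=2^{-a}\epsilon$.

Start with accuracy $\delta_0$. In round $j=0,\dots,J-1$, use $\Delta=2^{-j-2}\epsilon$ and $\delta=2^j\delta_0$. The price stays below $\epsilon/2$.

We claim that the gap after $j$ rounds is at most $2^{-aj}\epsilon$. For $j=0$ this follows from (6). If it holds for $j$, then by Lemma 3 the next gap is at most
$$2K\big(4\delta_0\,2^{-(a-2)j}\big)^r=2^{-a(j+1)}\epsilon.$$

Finally let $k=2^{aJ/2}\ge4$. Then
$$k\,\sigma(D/k)\le KD^r2^{-rJ}\le K\delta_0^r\le\epsilon/8,$$
so $\kappa\le k$. The final gap is at most $\epsilon/k^2\le\epsilon/(4\kappa)$, and Lemma 4 applies. □

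**Corollary 7.** *Let $Y$ be a Banach space with $\sigma(\tau)\le K\tau^r$, where $1<r\le2$.*

*i) If $Y$ has type $q$, then there are always $\epsilon$-approximations of sparsity*
$$O\big(1+(D/\rho)^{q'}\epsilon^{-q'/r}\big),$$
*where the constant depends only on $K,r,q,T_q$.*

*ii) Let $Y$ be infinite-dimensional, let $q$ be the supremum of its types, and fix $\epsilon\le1/2$. The worst-case sparsity over all sets with $D/\rho\le R$ is $R^{q'+o(1)}$ as $R\to\infty$.*

*Proof.* i) If $D\le\delta_0$, Theorem 6 gives sparsity at most 2. Otherwise $2^j\delta_0<D$ for all $j<J$, and (2) bounds the sum by a geometric series with value $O((D/\delta_0)^{q'})$.

ii) A space with $\sigma(\tau)\le K\tau^r$ has type $r$ [22], so $q>1$. Apply i) with types tending to $q$, and use Theorem 1 for the lower bound. □

For Hilbert space, $q=r=2$, and we recover the order $E/\epsilon$ of [11]. In general the greedy analysis gives the exponent $r'$ in place of $q'$. Pisier [23] constructed spaces whose type exceeds the best smoothness power over *all* equivalent norms. In these spaces Corollary 7 improves polynomially on that analysis, even after renorming.

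## 5. APPLICATIONS TO MACHINE LEARNING

Let $H\subseteq\{0,1\}^X$ have VC dimension $d\ge1$. A *sample* is a finite set of examples $(x,y)\in X\times\{0,1\}$. We take $Y$ to be the space of bounded functions on $H$ with the supremum norm. Each example is represented by its error function $p(h)=\mathbf 1[h(x)\ne y]$.

All distributions $\mu$ on $H$ are finitely supported, and $\langle\mu,z\rangle$ denotes the expectation of $z\in Y$. Thus $\langle\mu,p\rangle$ is the fraction of wrong votes on the example $p$.

For any distribution on the examples, some $O(d/\delta^2)$ examples from its support estimate the error of every $h\in H$ within $\delta$ [15]. Hence

$$C(\delta)=O(d/\delta^2)\qquad(0<\delta\le1).\tag{7}$$

Both applications use the conic setting.

### 5.1 Support Vectors for Voting Classifiers

If $H$ has $N$ elements, multiplicative weights [9] finds a nearly optimal vote that is determined by $O(\epsilon^{-2}\log N)$ examples. This is the greedy bound in the present setting. For fixed $d$ and $\epsilon$, we reduce its dependence on $N$ to $(\log\log N)^3$.

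**Theorem 8.** *Let $|H|=N<\infty$ and $0<\epsilon<1$. Suppose that some distribution $\mu_0$ on $H$ has error at most $e_0$ on each example of a sample. Then there are weights $\alpha\ge0$ on*
$$O\Big(\frac d{\epsilon^2}\,J^3\Big)\ \text{ examples},\qquad J=\Big\lceil\log_2\frac{2\ln N}{\epsilon^2}\Big\rceil,$$
*such that the distribution $\mu(h)\propto\exp\big(-\sum\alpha_{x,y}\mathbf 1[h(x)\ne y]\big)$ has error at most $e_0+\epsilon$ on each example of the sample.*

*Proof.* Let $P$ consist of the error functions minus the constant $e_0$. This translation does not affect (7). Put $f(z)=\ln\sum_he^{-z(h)}$. This function is 1-Lipschitz, and $f(z)\ge-\langle\mu_0,z\rangle\ge0$ on the cone of $P$.

Let $\Delta=\epsilon/(2J+2)$ and $\delta=\Delta/2$. Start with $S=\emptyset$ and price $\Delta$, where the gap is at most $f(0)=\ln N$. After $J$ rounds the price is $\theta=\epsilon/2$ and the gap is at most $\epsilon^2/2$. By (7), $S$ has the stated size.

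Take weights of minimum cost on $S$, let $z$ be the corresponding argument of $f$, and let $\mu\propto e^{-z}$. Suppose that $u:=\langle\mu,p\rangle-\theta>0$ for some $p\in P$. By Hoeffding's lemma, adding weight $\lambda$ on $(p,\theta)$ changes the cost by
$$\ln\langle\mu,e^{-\lambda p}\rangle+\lambda\theta\le-\lambda u+\lambda^2/8.$$
Taking $\lambda=4u$ gives $2u^2\le\mathrm{gap}(S,\theta)\le\epsilon^2/2$. Hence $\langle\mu,p\rangle\le\epsilon$ for all $p\in P$. □

### 5.2 Sample Compression

A sample is *realizable* if some $h\in H$ is correct on all of it. A *sample compression scheme* keeps some examples of each realizable sample, together with some bits of side information. From these alone, a fixed decoder must produce a function $X\to\{0,1\}$ that is correct on the whole sample. The *size* of the scheme is the number of examples plus the number of bits.

The *Littlestone dimension* $L$ is the optimal mistake bound for learning $H$ online [16]. It satisfies $d\le L\le\log_2|H|$. To treat infinite classes we need a substitute for the entropy that underlies Theorem 8. We adapt Pisier's martingale construction [22], which Srebro, Sridharan and Tewari [25] brought to online learning.

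Call two distributions on $H$ *far apart* if, for some $x\in X$, their probabilities of $h(x)=1$ differ by at least $1/4$.

**Lemma 9.** *If $L<\infty$, there is a concave function $\Phi$ on the distributions on $H$ with $0\le\Phi\le B$, where $2\le B=O(L\log 2L)$, such that*
$$\Phi\Big(\frac{\mu+\mu'}2\Big)\ge\frac{\Phi(\mu)+\Phi(\mu')}2+1\qquad\text{whenever }\mu,\mu'\text{ are far apart.}$$

*Proof.* A *splitting* of $\mu$ is a finite binary tree labelled by distributions. Its root has label $\mu$, and each inner label is a specified convex combination of the labels of the two children. The coefficients define a random walk from the root to a leaf. An inner node is *wide* if both coefficients are $1/2$ and the labels of its children are far apart.

Let $M$ be the number of wide nodes on the walk, and let $\Phi(\mu)$ be the supremum of $\mathbb EM$ over all splittings of $\mu$. Joining two splittings under a new root proves concavity and the displayed inequality. It remains to bound $\mathbb EM$.

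For each wide node, fix a point at which its children are far apart. Let $x_1,\dots,x_M$ be these points along the walk. Put $\eta_t=1$ if the walk leaves its $t$-th wide node towards the child with the larger probability of $h(x_t)=1$, and $\eta_t=-1$ otherwise. Finally draw $h$ from the label of the leaf. Given that the walk visits a node, $h$ is distributed according to the label of that node. Therefore

$$\mathbb E\sum_{t\le M}\eta_th(x_t)\ge\tfrac18\,\mathbb EM.\tag{8}$$

We use the experts of Ben-David, Pál and Shalev-Shwartz [2]. There is one for each set $I$ of at most $L$ positive integers. Its prediction $e_I(t)\in\{0,1\}$ depends only on $I$ and $x_1,\dots,x_t$. For every $h\in H$ and every sequence $x_1,\dots,x_M$, some such $I\subseteq\{1,\dots,M\}$ has $e_I(t)=h(x_t)$ for all $t\le M$.

Put
$$Z_I=\sum_{t\le M}\Big(\frac{\eta_te_I(t)}8-\frac1{128}\Big),\qquad\pi_I=\prod_{t\in I}(t+1)^{-2}.$$
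Each $\eta_t$ is a fair sign given the walk so far, and $\cosh(1/8)\le e^{1/128}$. Hence $\mathbb Ee^{Z_I}\le1$. Also $\sum_I\pi_I\le\exp\big(\sum_{t\ge2}t^{-2}\big)<2$. By Jensen's inequality,
$$\mathbb E\ln\sum_I\pi_Ie^{Z_I}\le\ln2.$$
Keep only the term of an expert that agrees with $h$. It has $\pi_I\ge(M+1)^{-2L}$. With (8) and Jensen's inequality again, we get

$$\frac{\mathbb EM}{64}-\frac{\mathbb EM}{128}-2L\ln(\mathbb EM+1)\le\ln2.$$

It follows that $\mathbb EM=O(L\log2L)$. □

**Theorem 10.** *Every class of VC dimension $d\ge1$ and finite Littlestone dimension $L$ has a sample compression scheme that keeps $O(d\log^32L)$ examples, with $O(\log\log4L)$ bits of side information for each.*

*Proof.* Fix $\Phi$ and $B$ as in Lemma 9, and put
$$J=\lceil\log_2B\rceil=O(\log 2L),\qquad\Delta=\frac1{4(J+1)},\qquad\delta=\frac\Delta2.$$
None of these depends on the sample.

Let $P$ be the set of error functions of a sample realized by $h_0\in H$, and let
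$$f(z)=\sup_\mu\big(\Phi(\mu)-\langle\mu,z\rangle\big).$$
Then $f$ is 1-Lipschitz and $f(0)\le B$. The point mass at $h_0$ shows that $f\ge0$ on the cone of $P$.

For every priced set $S$ with positive prices, Lagrange duality gives

$$\mathrm{val}(S)=\sup\big\{\Phi(\mu)\;:\;\langle\mu,p\rangle\le t\ \text{ for all }(p,t)\in S\big\}.\tag{9}$$

Indeed, strong duality holds for a bounded concave function on any convex set under finitely many affine inequalities, provided that some point satisfies them all strictly [18, §8.6]. The point mass at $h_0$ does.

*Compression.* Start with $S=\emptyset$ and price $\Delta$, where the gap is at most $B$. Run $J$ rounds of Algorithm 1. By Lemma 3, the final set satisfies $\mathrm{gap}(S,1/4)\le1$. By (7), it has $O(Jd/\delta^2)=O(dJ^3)$ pairs. For each pair, keep an example with that error function, and record the round in which the pair was added. The round determines the price. If an example occurs in several rounds, record only the first, since its constraint in (9) implies the later ones.

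*Reconstruction.* The decoder now knows the feasible set in (9). By a rule fixed in advance, it chooses a feasible $\mu$ with $\Phi(\mu)\ge\mathrm{val}(S)-1/4$. It outputs the majority vote under $\mu$.

*Correctness.* Apply (9) to $S\cup P_{1/4}$. Since the gap is at most 1, there is a distribution $\mu'$ such that

- $\mu'$ is feasible for $S$,
- $\mu'$ has error at most $1/4$ on every example of the sample, and
- $\Phi(\mu')\ge\mathrm{val}(S)-5/4$.

The midpoint of $\mu$ and $\mu'$ is also feasible for $S$. If $\mu$ and $\mu'$ were far apart, Lemma 9 would give the midpoint a value of at least $\mathrm{val}(S)-3/4+1$, contradicting (9). So on every example the error of $\mu$ is less than $1/4+1/4$, and the majority vote is correct. □

**Corollary 11.** *Every class of VC dimension $d\ge1$ on a domain of $n\ge4$ points has a sample compression scheme of size $O(d\,\ell^3\log 2\ell)$, where $\ell=\log_2d+\log_2\log_2n$.*

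*Proof.* The Sauer–Shelah lemma gives $|H|\le(n+1)^d$. Hence $L\le d\log_2(n+1)$, and Theorem 10 applies. □

**Comparison to Existing Compression Schemes.** The scheme of [7] keeps the mistakes of an online learner, just as Gilbert's algorithm keeps the violating points. Theorem 10 replaces the mistake bound by a power of its logarithm, at the cost of one factor $d$.

The theorem also restricts possible counterexamples. Suppose that a family of classes requires size $d^{1+c}$ for a fixed $c>0$. Then its Littlestone dimension is at least $\exp(d^{c/3-o(1)})$, and its domains have at least $\exp\exp(d^{c/3-o(1)})$ points.

Our decoder outputs a majority vote, which need not belong to $H$. We also do not claim that the scheme is stable under the deletion of discarded examples. For stable schemes, Hanneke and Shaeiri [13] have proved a quadratic lower bound.
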